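# Single machine scheduling with job-dependent deterioration and full maintenance: an approximation scheme that is nearly optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine loses a job-dependent amount of its maintenance level with every job, and the level must never become negative. In the full maintenance case, a maintenance activity may be inserted before any job. It raises the level to the maximum, and its duration equals the amount restored. The objective is the total completion time of the jobs. Luo, Xu, Tong and Lin gave a 2-approximation for the partial maintenance case and asked how well the full maintenance case can be approximated.

We first prove that the full maintenance case has no FPTAS unless P = NP. Under the Exponential Time Hypothesis (ETH), it has no approximation scheme with running time $2^{o(1/\epsilon)}|I|^{O(1)}$, where $|I|$ is the input length. We then show that this bound is tight up to a logarithmic factor in the exponent, by giving a deterministic $(1+\epsilon)$-approximation with running time $2^{O((1/\epsilon)\log(1/\epsilon))}|I|^{O(1)}$. If maintenance has a setup time, or if the machine has a second maintenance level, then no running time of the form $g(1/\epsilon)|I|^{O(1)}$ is possible unless FPT = W[1].

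## 1 Introduction

A machine that wears out during production has to be stopped for maintenance, and each stop delays all unfinished jobs. In some scheduling models the stops are fixed in advance, as in Lee and Liman [8]. In others the scheduler places them, as in Qi, Chen and Tu [10]. Bock, Briskorn and Horbach [1] introduced a model in which the jobs themselves determine both when maintenance is needed and how long it takes. We study the approximability of this model.

### 1.1 Problem definition

There is a set $\mathcal J=\{1,\dots,n\}$ of non-preemptive jobs, all available at time zero. Job $j$ has a *processing time* $p_j$ and a *machine deterioration* $\delta_j$. The machine has a *maintenance level*, with initial value $\mathrm{ML}_0$ and maximum value $\mathrm{ML}^{\max}$. All data are non-negative integers, and neither $\mathrm{ML}_0$ nor any $\delta_j$ exceeds $\mathrm{ML}^{\max}$.

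Processing job $j$ lowers the level by $\delta_j$, and the level has to stay non-negative. A *maintenance activity* (MA) may be performed before any job, and it raises the level at unit speed. Under *partial* maintenance the scheduler chooses the duration of each MA. Under *full* maintenance an MA that starts at level $\mathrm{ML}$ lasts exactly $\mathrm{ML}^{\max}-\mathrm{ML}$. We minimize the sum of the completion times $C_j$. The two problems are written $(1|p\mathrm{MA}|\sum_jC_j)$ and $(1|f\mathrm{MA}|\sum_jC_j)$.

An *approximation scheme* receives an instance $I$ and an accuracy $0<\epsilon\le1/2$, and returns a feasible schedule of cost at most $(1+\epsilon)\mathrm{OPT}$. It is *efficient* (an EPTAS) if it runs in time $g(1/\epsilon)|I|^{O(1)}$ for a computable function $g$. It is an FPTAS if $g$ is a polynomial.

### 1.2 Prior work and our contribution

Bock et al. [1] showed that $(1|f\mathrm{MA}|\sum_jC_j)$ is NP-hard, even for equal processing times, and solved it for equal deteriorations. Luo, Xu, Tong and Lin [9] established NP-hardness and a 2-approximation for $(1|p\mathrm{MA}|\sum_jC_j)$. They left the approximability of the full maintenance case open, and identified its interacting bin packing sub-problems as the obstacle.

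Kumar et al. [7] recently studied the same model in terms of battery recharging. They improved the ratio for partial maintenance to $2-2/(n+1)$. They also gave a 3-approximation that covers full maintenance, even with weights and a setup time, provided that $\mathrm{ML}_0=0$ and all deteriorations are positive. Approximations for the makespan appear in [4, 7]. We know of no published constant ratio for the general problem $(1|f\mathrm{MA}|\sum_jC_j)$.

We answer the question of Luo et al. and determine, almost exactly, how far approximation algorithms for full maintenance can be improved.

- There is no FPTAS unless P = NP, and no scheme with running time $2^{o(1/\epsilon)}|I|^{O(1)}$ unless ETH fails (Theorem 4).
- There is a scheme with running time $2^{O((1/\epsilon)\log(1/\epsilon))}|I|^{O(1)}$ for all instances (Theorem 11). This is the main result.
- With a setup time or a second maintenance level, there is no EPTAS unless FPT = W[1] (Theorem 5).

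The lower bounds are short. The first uses two exactly filled batches, like the NP-hardness proof in [7], and extracts a relative gap of order $1/n$. The two-level reduction uses the complementary weights of Kulik and Shachnai [6].

The difficulty in the scheme is that the capacity constraints cannot be relaxed, because the smallest excess may force an expensive MA. We show that after $O(1/\epsilon)$ job placements are guessed, only one constraint has to be treated exactly. Every other constraint either has slack or can be repaired cheaply. The remaining problem is solved by state-space trimming (see Woeginger [11]), performed along a balanced binary tree as is customary for knapsack problems (see Chan [2]). We also use the two job orders from [9].

Section 2 derives a formula for the cost. Section 3 proves the lower bounds, Section 4 presents the scheme, and Section 5 lists what remains open.

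## 2 Preliminaries

Write
$$M=\mathrm{ML}^{\max},\qquad \Delta=M-\mathrm{ML}_0\ge0,\qquad q_j=p_j+\delta_j .$$
For a job set $S$, let $p(S)$, $\delta(S)$ and $q(S)$ denote the corresponding sums. The *SPT order* sorts jobs by non-decreasing $p_j$, and the *SSF order* sorts them by non-decreasing $q_j$.

Idle time never helps, so we consider only schedules without it. The MAs cut the job sequence into *batches* $B_0,B_1,\dots$, where $B_0$ precedes the first MA and may be empty. Define the *load* $\ell_i$ and the *offset* $T_i$ of a batch by
$$\ell_0=\Delta+\delta(B_0),\qquad \ell_i=\delta(B_i)\quad(i\ge1),\qquad T_i=\ell_0+\dots+\ell_{i-1}.$$

The level after $B_i$ is $M-\ell_i$. Hence a schedule is feasible exactly when all loads are at most $M$, and the MA after $B_i$ lasts $\ell_i$. A job of $B_i$ completes at time $T_i$ plus the processing times of itself and all its predecessors. We use this rule to define the completion times and their sum $F(\pi)$ for infeasible schedules $\pi$ as well.

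Let $s_i$ be the number of jobs after $B_i$. To process a job *solo* means to give it a batch of its own, other than $B_0$.

**Lemma 1.** *For every schedule $\pi$,*
$$F(\pi)=p(\mathcal J)+\Delta(n-|B_0|)+\sum_{j\text{ before }l}c_{jl},\tag{1}$$
*where $c_{jl}=p_j$ if $j$ and $l$ share a batch, and $c_{jl}=q_j$ otherwise. Moreover:*

- *(a) Sorting a batch in the SPT order, or a run of solo jobs in the SSF order, does not increase the cost.*
- *(b) $\sum_i s_i\,q(B_i)\le F(\pi)$.*
- *(c) If a batch is rearranged into several consecutive batches, all jobs outside it keep their completion times.*

*Proof.* The time $p_j$ is counted in the completion time of $j$ and of each later job. The time $\delta_j$ is counted for each job of a later batch, and $\Delta$ is counted for each job outside $B_0$. This gives Eq. (1) and (c). Items (a) and (b) follow from Eq. (1), whose terms are all non-negative. ∎

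**Lemma 2.** *Some optimal schedule has $T_i\ge\lfloor i/2\rfloor M$ for every batch $B_i$.*

*Proof.* Take an optimal schedule with the fewest batches. If $\ell_i+\ell_{i+1}\le M$, then deleting the MA between these two batches preserves feasibility and delays no job. So any two consecutive loads sum to more than $M$. ∎

## 3 Lower bounds on approximation schemes

### 3.1 The problem $(1|f\mathrm{MA}|\sum_jC_j)$

We reduce from the following NP-complete problem.

> **Partition.**
> *Instance:* Positive integers $x_1,\dots,x_r$ with sum $2b$.
> *Query:* Do some of them sum to $b$?

ETH asserts that, for some $\alpha>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\alpha v})$. Under ETH, Subset Sum on $r$ numbers has no algorithm with running time $2^{o(r)}|I|^{O(1)}$ (Jansen, Land and Land [5]). The same holds for Partition, since the usual reduction adds at most two numbers.

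Assume $r\ge5$ and $x_j\le b$ for all $j$. Put $x_{r+1}=\dots=x_{2r}=0$ and $D=rb$. The scheduling instance is as follows.

| Parameter | Value |
|---|---|
| Number of jobs | $2r$ |
| Processing times | $p_j=0$ |
| Deteriorations | $\delta_j=D+x_j$ |
| Maintenance levels | $\mathrm{ML}_0=M=rD+b$ |

**Lemma 3.** *For a yes-instance, $\mathrm{OPT}\le(r^2+1)D$. For a no-instance, $\mathrm{OPT}\ge(r^2+r-1)D$.*

*Proof.* Given a partition, use the zeros to pad both sides to $r$ numbers. This yields two batches of load $M$, and the cost is $rM=(r^2+1)D$.

Now take a feasible schedule for a no-instance. Since $D>b$, every batch has at most $r$ jobs. The total deterioration is $2M$. If there were only two non-empty batches, each would have $r$ jobs and load exactly $M$, which would give a partition. So there are at least three non-empty batches, and the squares of their cardinalities sum to at most $r^2+(r-1)^2+1$. The number of pairs of jobs in different batches is therefore at least
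$$\tfrac12\bigl(4r^2-r^2-(r-1)^2-1\bigr)=r^2+r-1 .$$
Each such pair contributes at least $D$ to Eq. (1). ∎

**Theorem 4.** *The problem $(1|f\mathrm{MA}|\sum_jC_j)$ has no FPTAS unless P = NP. It has no approximation scheme with running time $2^{o(1/\epsilon)}|I|^{O(1)}$ unless ETH fails. Both statements hold even if all processing times are zero, $\mathrm{ML}_0=M$ and $\delta(\mathcal J)=2M$.*

*Proof.* For $r\ge5$ we have $(r^2+r-1)/(r^2+1)>1+1/(2r)$. By Lemma 3, a scheme run with $\epsilon=1/(2r)$ decides Partition. ∎

### 3.2 A setup time or a second maintenance level

We next consider two extensions of the problem. In the *setup version*, studied in [7], each MA takes an additional time $\theta$ that is part of the input. In the *two-level version*, the machine has two levels that must both stay non-negative, and each job has one deterioration for each level. An MA restores both levels fully, and its duration is the sum of the two amounts restored.

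**Theorem 5.** *Unless FPT = W[1], neither the setup version nor the two-level version has an EPTAS, even if all processing times are zero.*

*Proof.* In Sized Subset Sum we are given positive integers $x_1,\dots,x_N,b,r$, and we ask whether exactly $r$ of the $x_j$ sum to $b$. This problem is W[1]-hard with parameter $r$ [3]. Assume $r<N$, and put $D=b+\sum_jx_j$. Both constructions have jobs $1,\dots,N$, and $S$ denotes the set of those that lie outside $B_0$.

*Setup version.* Let $\delta_j=D+x_j$ and $E=\sum_{j\le N}\delta_j$. Put
$$\mathrm{ML}_0=E-rD-b,\qquad M=2E,\qquad \theta=(2r+4)M .$$
Add one extra job with deterioration $M-rD-b$. It does not fit into $B_0$. Feasibility of $B_0$ requires $\delta(S)\ge rD+b$, and hence $|S|\ge r$.

For a yes-instance, a solution $S$ and the extra job exactly fill $B_1$. The cost is $(r+1)(\theta+M)=(r+1)(2r+5)M$.

For a no-instance, either $|S|\ge r+1$, or $|S|=r$ and $\delta(S)>rD+b$. In the latter case $S$ and the extra job do not fit into one batch, so some job waits for two setups. In both cases the cost is at least $(r+2)\theta=(r+2)(2r+4)M$.

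*Two-level version.* Job $j$ has deteriorations $\delta^1_j=D+x_j$ and $\delta^2_j=D-x_j$. The initial levels are
$$\delta^1(\mathcal J)-rD-b\qquad\text{and}\qquad\delta^2(\mathcal J)-rD+b .$$
They are non-negative and sum to at most $2ND$. Both maximum levels equal $M=(2r+3)ND$.

Feasibility of $B_0$ means that $\delta^1(S)\ge rD+b$ and $\delta^2(S)\ge rD-b$. Adding these gives $|S|\ge r$. A set of exactly $r$ jobs satisfies both inequalities if and only if it is a solution. So a yes-instance has a schedule of cost $2Mr$. For a no-instance, at least $r+1$ jobs wait for the first MA, and the cost is at least $(r+1)(2M-2ND)$.

In both constructions the ratio between the two bounds exceeds $1+1/(2r+2)$. An EPTAS would therefore make Sized Subset Sum fixed-parameter tractable. ∎

## 4 An efficient approximation scheme for $(1|f\mathrm{MA}|\sum_jC_j)$

If $\delta(\mathcal J)\le\mathrm{ML}_0$, the SPT order without any MA is optimal. We assume otherwise, so that $M\ge1$ and $1\le\mathrm{OPT}\le n(\Delta+q(\mathcal J))$. We also assume $n\ge3$. Put
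$$k=\bigl\lceil\sqrt{54/\epsilon}\,\bigr\rceil,\qquad K=k^2,\qquad \eta=\frac1{16K^2}.$$

The algorithm tries every power of two $V$ between $1$ and $2n(\Delta+q(\mathcal J))$. We analyze the value with $\mathrm{OPT}\le V<2\,\mathrm{OPT}$. Define
$$z=\Bigl\lfloor\frac V{KM}\Bigr\rfloor,\qquad a=\Bigl\lfloor\frac zK\Bigr\rfloor,\qquad\text{so that}\quad zM\le\frac VK<(z+1)M.\tag{2}$$

Inserting MAs into a feasible schedule keeps it feasible. It delays each job by at most the load of its original batch, and hence by at most $M$. If $z\ge n$, Lemma 1(a) then shows that processing all jobs solo in the SSF order costs at most $\mathrm{OPT}+V/K$. The algorithm always includes this schedule among its candidates, so from now on we assume $z<n$.

Let $A$ be a fixed set of $a$ jobs with the largest values $q_j$.

### 4.1 A near-optimal schedule with few parts

**Lemma 6.** *There is a feasible schedule $\pi^*$ with $F(\pi^*)\le\mathrm{OPT}+3V/K\le2V$ that has the following form.*

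- *It starts with batches $B_0,\dots,B_m$, each in the SPT order, where $m<2K$ and $B_1,\dots,B_m$ are non-empty.*
- *The rest of it, called the tail, consists of between $z$ and $z+a$ solo jobs in the SSF order. The last $a$ of these are the jobs of $A$.*

*Proof.* Take the optimal schedule of Lemma 2, and let $B_m$ contain its $(n-z)$-th job. At least $z+1$ jobs complete at time $T_m$ or later. By Eq. (2), $T_m\le V/(z+1)<KM$, and thus $m<2K$.

Insert MAs so that the last $z$ jobs are solo. This adds at most $zM\le V/K$ to the cost. Next, remove the jobs of $A$ from $B_0,\dots,B_m$, and process the removed jobs solo, directly before the last $z$ jobs. No other job is delayed.

If $a>0$, each moved job completes no later than the first of the last $z$ jobs. That job completes by time $2V/z$, since the cost before the move was at most $2V$. The move therefore adds at most $2aV/z\le2V/K$.

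Finally, delete the empty batches other than $B_0$, and apply Lemma 1(a), breaking ties so that $A$ comes last. ∎

The batches and the tail follow different orders, which is an obstacle to dynamic programming. We remove it by cutting the tail into groups whose internal order hardly matters.

Scan the tail jobs outside $A$ from last to first. When $\sigma$ jobs, including those of $A$, lie after the current point, let the next group take $\lceil(\sigma+1)/k\rceil$ jobs, or all remaining jobs if there are fewer.

The value $\sigma+1$ starts at $a+1$. Each complete group multiplies it by at least $1+1/k\ge2^{1/k}$. Whenever a new group is opened, it is at most $z+a<(K+1)(a+1)$. So the number of groups is at most $1+k\log_2(K+1)\le2K$.

Call $B_0,\dots,B_m$ and the groups the *parts* of $\pi^*$, and number them $0,\dots,t$ in schedule order. Then $t<4K$. Let $f^*$ map each job outside $A$ to its part.

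Any *assignment* $f:\mathcal J\setminus A\to\{0,\dots,t\}$ defines a schedule $\pi(f)$, which may be infeasible. The parts $0,\dots,m$ are its first batches, each in the SPT order. The parts $m+1,\dots,t$ and then $A$ follow, each as a run of solo jobs in the SSF order.

Index the jobs outside $A$ in the SPT order. For two such jobs $j<l$, put
$$y_{jl}(f)=\begin{cases}q_j&\text{if }f(j)<f(l),\\ q_l&\text{if }f(j)>f(l),\\ p_j&\text{if }f(j)=f(l)\le m,\\ (q_j+q_l)/2&\text{if }f(j)=f(l)>m.\end{cases}$$
With all indices ranging over the jobs outside $A$, define
$$Y(f)=a\sum_j q_j+\Delta\,|\{j:f(j)\ne0\}|+\sum_{j<l}y_{jl}(f).\tag{3}$$
The remaining terms of Eq. (1) form the constant
$$F_0=p(\mathcal J)+a\Delta+\sum_{\{j,l\}\subseteq A}\min\{q_j,q_l\}.$$

**Lemma 7.** *Every assignment $f$ satisfies $F(\pi(f))\le F_0+Y(f)$. Moreover, $F_0+Y(f^*)\le\mathrm{OPT}+7V/K$.*

*Proof.* The expression $F_0+Y(f)$ differs from Eq. (1) only for pairs within one part $i>m$. Such a pair is charged $(q_j+q_l)/2$ instead of $\min\{q_j,q_l\}$. This proves the first claim. It also gives
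$$F_0+Y(f^*)-F(\pi^*)=\frac12\int_0^\infty\chi(\tau)\,d\tau,$$
where $\chi(\tau)$ counts the pairs within a group of $\pi^*$ in which exactly one job has $q$-value above $\tau$.

Let $\nu=\nu(\tau)$ be the number of tail jobs with $q$-value above $\tau$. They form a suffix of $\pi^*$, so at most one group contributes to $\chi(\tau)$. Suppose that one does, and that $\sigma$ jobs follow it. Then $\sigma+1\le\nu$, so the group has at most $\lceil\nu/k\rceil$ jobs. It has at least two jobs, so $\nu>k$ and its size is at most $2\nu/k$. Consequently,
$$\chi(\tau)\le\frac{\nu^2}K\le\frac4K\binom\nu2 .$$

The integral of $\binom{\nu(\tau)}2$ equals the sum of $\min\{q_j,q_l\}$ over all pairs of tail jobs. This sum is at most $F(\pi^*)\le2V$. The difference above is thus at most $4V/K$, and Lemma 6 completes the proof. ∎

### 4.2 The pivot batch and the expensive jobs

From here on, $B_i$, $\ell_i$, $T_i$ and $s_i$ refer to $\pi^*$.

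Let $h$ be the largest index in $\{0,\dots,m\}$ with $T_h<M/2$. We call $B_h$ the *pivot batch*. Its capacity constraint will be the only one treated exactly.

Let $c$ be the smallest index in $\{h+1,\dots,m\}$ with $s_c<K$, and put $c=m+1$ if there is none. If $c\le m$, put $s=|B_c|+s_c$, and call job $j$ *expensive* if
$$q_j>\frac V{Ks}.$$
If $c=m+1$, no job is expensive. All other jobs are *cheap*.

**Lemma 8.** *The schedule $\pi^*$ has the following properties.*

- *(a) If $i<h$, then $\ell_i<M/2$.*
- *(b) If $h<i<c$, then $s_i\ge K$ and $|B_i|\le8Ks_i$.*
- *(c) If $c\le m$, then $A=\emptyset$ and $1\le s\le4K^2$. There are fewer than $6K^2$ expensive jobs, and fewer than $3K$ of them lie outside $B_c$.*

*Proof.* For $i<h$ we have $\ell_i\le T_h<M/2$, which is (a).

Suppose $h<m$, since otherwise (b) and (c) are vacuous. Every job after $B_h$ completes at time $M/2$ or later. As $F(\pi^*)\le2V$, Eq. (2) gives
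$$s_h\le4V/M<4K(z+1).\tag{4}$$
Also $s_i\ge z$ for all $i\le m$. For $h<i<c$ we have $s_i\ge K$ by the choice of $c$. Hence $|B_i|\le s_h<4K(s_i+1)\le8Ks_i$, which is (b).

If $c\le m$, then $z\le s_c<K$. So $a=0$, and Eq. (4) gives $s\le4K^2$. We have $s\ge1$ because $B_c$ is non-empty.

An expensive job before $B_c$ contributes at least $sq_j>V/K$ to the sum in Lemma 1(b). There are therefore fewer than $2K$ such jobs. Exactly $s$ jobs lie in or after $B_c$, and fewer than $K$ lie after it. Both counts in (c) follow. ∎

A *guess* consists of the numbers $m,t,h,c$ and, if $c\le m$, the number $s$ and the part of every expensive job. The values $V$ and $s$ determine which jobs are expensive. We only try guesses that respect the bounds of Lemma 8(c), so it suffices to list the fewer than $3K$ expensive jobs outside part $c$, together with their parts. For each $V$, the number of guesses is at most
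$$K^{O(1)}(24K^3+1)^{3K}=2^{O(K\log K)}.$$
The guess that agrees with $\pi^*$ is called *correct*.

### 4.3 The dynamic program

Fix a guess. For each $i\le m$ with $i\ne h$, let $e_i$ be the total deterioration of the expensive jobs in part $i$, plus $\Delta$ if $i=0$. Define the *residual capacity*
$$R_i=\begin{cases}M/2-e_i&\text{if }i<h,\\ M-e_i&\text{if }h<i\le m.\end{cases}$$
The guess is discarded if some $R_i$ is negative.

An assignment is *admissible* if it sends each expensive job to its guessed part, and sends no cheap job $j$ to a part $i$ for which $R_i$ is defined and $\delta_j>R_i$. For the correct guess, $f^*$ is admissible, and its cheap jobs in part $i$ have total deterioration at most $R_i$. This follows from Lemma 8(a) and the feasibility of $\pi^*$.

We round the costs and the loads separately. For the costs, put
$$u=\frac V{Kn^2},\qquad \hat x=\Bigl\lceil\frac{\min\{x,8V\}}u\Bigr\rceil .$$
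Let $\hat Y$ be obtained from Eq. (3) by replacing $p_j,q_j,\Delta$ with $\hat p_j,\hat q_j,\hat\Delta$.

For the loads, each batch has its own unit. If $R_i$ is defined and positive, and $j$ is a cheap job with $\delta_j\le R_i$, put
$$w_{ij}=\Bigl\lceil\frac{4n\,\delta_j}{\eta R_i}\Bigr\rceil .$$
In all other cases put $w_{ij}=0$.

The *statistics* of an assignment are four numbers for each part $i$. They are its number of jobs $N_i$, and the sums $P_i$, $Q_i$ and $W_i$ of $\hat p_j$, $\hat q_j$ and $w_{ij}$ over its jobs. Write $\delta_h(f)$ for the exact total deterioration that $f$ assigns to part $h$. Two non-negative numbers are *within a factor* $\rho$ if each is at most $\rho$ times the other.

**Lemma 9.** *In time $2^{O(K\log K)}|I|^{O(1)}$ one can compute a family of admissible assignments with the following property. For every admissible $f$, the family contains an $f'$ such that*

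- *all statistics of $f'$ are within a factor $1+\eta/4$ of those of $f$;*
- *$\hat Y(f')\le(1+\eta/4)\hat Y(f)$;*
- *$\delta_h(f')\le\delta_h(f)$.*

*Proof.* Place the jobs outside $A$, in the SPT order, at the leaves of a binary tree of height at most $H=\lceil\log_2n\rceil$. Each node represents an interval of jobs. For an assignment of an interval, define the statistics, $\hat Y$ and $\delta_h$ by restricting all sums and counts to that interval.

Let $f$ combine assignments $f^1$ and $f^2$ of the left and right child of a node. The statistics and $\delta_h$ add up, and
$$\begin{aligned}\hat Y(f)={}&\hat Y(f^1)+\hat Y(f^2)+\sum_{i<i'}\bigl(Q^1_iN^2_{i'}+Q^2_iN^1_{i'}\bigr)\\&+\sum_{i\le m}P^1_iN^2_i+\frac12\sum_{i>m}\bigl(Q^1_iN^2_i+Q^2_iN^1_i\bigr).\end{aligned}\tag{5}$$

Put $\gamma=\eta/(16H)$. Divide the non-negative integers into the ranges $\{0\}$ and $[(1+\gamma)^e,(1+\gamma)^{e+1})$ for $e=0,1,\dots$. The *signature* of an assignment records the range of each statistic and of the integer $2\hat Y$.

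At a leaf, keep all admissible assignments. At an inner node, form all combinations of the assignments kept at its two children. For each signature, keep one combination with the smallest $\delta_h$.

We claim that for every admissible $f$ at a node of height $d$, some kept $f'$ has all statistics within a factor $(1+\gamma)^d$ of those of $f$, and satisfies
$$\hat Y(f')\le(1+\gamma)^{2d}\hat Y(f),\qquad\delta_h(f')\le\delta_h(f).$$

This is clear at a leaf. At an inner node, combine the two assignments that the induction hypothesis provides. The statistics of the combination are within a factor $(1+\gamma)^{d-1}$ of those of $f$, and its $\delta_h$ is at most $\delta_h(f)$. Its $\hat Y$ is at most $(1+\gamma)^{2d-2}\hat Y(f)$, because all coefficients in Eq. (5) are non-negative. Passing to the kept assignment with the same signature costs at most a further factor $1+\gamma$, and does not increase $\delta_h$. The claim follows.

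Since $(1+\gamma)^{2H}\le\exp(\eta/8)\le1+\eta/4$, the family at the root has the required property.

It remains to bound the running time. A signature has $O(K)$ entries, each describing an integer of value $(nK)^{O(1)}$. Each entry thus takes $O(\log(nK)/\gamma)\le(K\ln n)^{O(1)}$ values. For some integer constant $\beta$, a node therefore examines at most $(K\ln n)^{\beta K}$ combinations. The exponential series gives $(\ln n)^{\beta K}\le(\beta K)!\,n$, so this number is at most $2^{O(K\log K)}n$. Each combination takes time polynomial in $|I|$ and $K$. ∎

**Lemma 10.** *For the correct guess, let $f'$ be the assignment that Lemma 9 provides for $f^*$. Then*
$$F(\pi(f'))\le\mathrm{OPT}+9V/K<4V.$$
*Whenever $R_i$ is defined, the cheap jobs in part $i$ of $f'$ have total deterioration at most $(1+\eta)R_i$.*

*Proof.* The coefficients of the numbers $p_j,q_j,\Delta$ in Eq. (3) sum to at most $\binom n2+n\le n^2$. Hence, using Lemma 7,
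$$u\hat Y(f^*)\le Y(f^*)+V/K\le3V .$$
By Lemma 9,
$$u\hat Y(f')\le Y(f^*)+V/K+3\eta V/4\le Y(f^*)+2V/K<4V .$$

Every non-zero coefficient in Eq. (3) is at least $1/2$. If a number above $8V$ had a non-zero coefficient in $Y(f')$, we would get $u\hat Y(f')\ge4V$. So every number that occurs in $Y(f')$ was rounded upwards, and $Y(f')\le u\hat Y(f')$. The cost bound now follows from Lemma 7.

If $R_i=0$, the second claim follows from admissibility. Otherwise, $f^*$ has $W_i\le4n/\eta+n$. The cheap jobs in part $i$ of $f'$ thus have total deterioration at most
$$\frac{\eta R_i}{4n}\Bigl(1+\frac\eta4\Bigr)\Bigl(\frac{4n}\eta+n\Bigr)=\Bigl(1+\frac\eta4\Bigr)^2R_i\le(1+\eta)R_i .\qquad∎$$

### 4.4 Restoring feasibility

To *repair* a schedule $\pi(f)$, treat each part $i$ with $h<i\le m$ as follows. If the part has $g_i$ cheap jobs, remove the $\lceil\eta g_i\rceil$ cheap jobs with the largest deteriorations. Process the removed jobs solo, directly **after** the rest of the batch if $i<c$, and directly **before** it if $i\ge c$.

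The complete algorithm runs through all values $V$ with $z<n$ and all guesses. For each, it computes the family of Lemma 9 and repairs the schedule of every member. It returns the cheapest feasible schedule among these and the all-solo schedule in the SSF order.

**Theorem 11.** *The problem $(1|f\mathrm{MA}|\sum_jC_j)$ has a deterministic approximation scheme with running time $2^{O((1/\epsilon)\log(1/\epsilon))}|I|^{O(1)}$.*

*Proof.* There are $O(|I|)$ values of $V$, and $2^{O(K\log K)}$ guesses for each. Since $K=O(1/\epsilon)$, Lemma 9 gives the running time.

For the ratio, consider the value $V$ with $\mathrm{OPT}\le V<2\,\mathrm{OPT}$. If $z\ge n$, the all-solo schedule suffices. Otherwise, take the correct guess and the assignment $f'$ of Lemma 10. Let $B'_i$ be its part $i$, and let $s'_i$ be the number of jobs after this part in $\pi(f')$. The cardinalities of the parts are among the statistics, so
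$$|B'_i|\le2|B_i|\qquad\text{and}\qquad s_i\le2s'_i\qquad(0\le i\le m).\tag{6}$$

We first check that the repaired schedule is feasible.

- For $i<h$, the load is at most $e_i+(1+\eta)R_i=M/2+\eta R_i\le M$.
- For $i=h$, the load is at most $\ell_h\le M$, because $\delta_h(f')\le\delta_h(f^*)$.
- For $h<i\le m$, the repair removes at least an $\eta$-fraction of the deterioration of the cheap jobs. The remaining load is at most $e_i+(1-\eta)(1+\eta)R_i\le M$.
- A solo job has load $\delta_j\le M$.

By Lemma 1(c), repairing a batch affects only its own jobs. We can therefore bound the added cost batch by batch.

*Case 1: $h<i<c$.* By Lemma 8(b) and Eq. (6), $\eta g_i\le16\eta Ks_i=s_i/K$. Since $s_i\ge K$, the number of removed jobs is at most
$$s_i/K+1\le2s_i/K\le4s'_i/K .$$
Each of them is delayed by at most $q(B'_i)$, and the other jobs are not delayed. By Lemma 1(b) and Lemma 10, these batches together add at most
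$$\frac4K\sum_{h<i<c}s'_i\,q(B'_i)\le\frac4K\,F(\pi(f'))\le\frac{16V}K .$$

*Case 2: $c\le i\le m$.* By Lemma 8(c) and Eq. (6), $g_i\le2s\le8K^2$. So at most one job $j$ is removed. This job is not delayed. Since it is cheap, it delays each other job of the batch by at most $q_j\le V/(Ks)$. These batches together add at most
$$\frac V{Ks}\sum_{i=c}^m|B'_i|\le\frac{2V}K .$$

The repaired schedule thus costs at most
$$\mathrm{OPT}+\frac{(9+16+2)V}K\le\Bigl(1+\frac{54}K\Bigr)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

## 5 Concluding remarks

The total completion time under full maintenance can be approximated within any ratio above one, with a polynomial whose degree does not depend on the accuracy. Under ETH, the dependence on $1/\epsilon$ cannot be subexponential, and our scheme matches this up to a factor $\log(1/\epsilon)$ in the exponent. We have not closed this gap. The logarithm arises both in guessing the expensive jobs and in the signatures of the dynamic program.

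The scheme relies on two features of the model. Splitting a batch delays no job outside it, and only one capacity constraint needs exact treatment. A setup time destroys the first feature and a second level destroys the second. Theorem 5 shows that either change rules out an EPTAS unless FPT = W[1].

Our counting arguments use equal job weights, and we do not know whether the same running time is attainable for the total weighted completion time.
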